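# Tight Complexity Bounds for Non-Normal Modal Extensions of $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-normal modal description logics extend $\mathcal{ALC}$ with modal operators on concepts and formulas, interpreted over neighbourhood frames. The frame conditions **M**, **C**, **N**, **T**, **D**, **P** and **Q** give rise to 39 such systems. Dalmonte, Mazzullo, Ozaki and Troquard gave a NExpTime upper bound for formula satisfiability in all of them on varying domains, and in two of them on constant domains. We determine the exact complexity of all 39 systems under both assumptions. On varying domains, satisfiability is NExpTime-complete for the six systems with both monotonicity (**M**) and agglomeration (**C**), and ExpTime-complete for the other 33. On constant domains, it is NExpTime-complete for the 17 systems with agglomeration, and ExpTime-complete for the other 22. The classification holds for any positive number of modalities, and extends to modalities that obey different combinations of these conditions.

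## 1 Introduction

*Modal description logics* express what agents know, bring about or ought to do concerning a domain of objects. Under relational semantics, this expressive power has a well-understood cost. Formula satisfiability is ExpTime-complete in $\mathcal{ALC}$, and becomes NExpTime-complete when the basic normal modalities are added on constant domains [10].

*Neighbourhood semantics* [3, 13] drops the principles of normal modal logic and allows them to be restored one at a time. Two of them are central here. *Monotonicity* (**M**) closes the neighbourhoods of a world under supersets, and *agglomeration* (**C**) closes them under binary intersections. At the propositional level, Vardi [17] obtained NP upper bounds without agglomeration and PSpace upper bounds with it.

For description logics, Seylan and Erdur [16] studied tableaux for monotonic operators on constant domains. Dalmonte, Mazzullo and Ozaki [4, 5] gave NExpTime upper bounds for several basic systems. The closest work to ours is by Dalmonte, Mazzullo, Ozaki and Troquard [6], who consider a family $\mathsf{Pantheon}$ of 39 combinations of frame conditions. Their main theorem places all 39 in NExpTime on varying domains. On constant domains, they obtain this bound for **E** and **EM**. The tight bounds in [4, 5, 6] concern fragments without modalised concepts. For the full language, [6] asks whether the upper bound can be lowered to ExpTime for any of the systems, and conjectures NExpTime-hardness in the presence of **C**.

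In this paper we settle the complexity of the full language for the whole family. Each entry below is a completeness result.

| Conditions | Systems | Varying domains | Constant domains |
|---|---|---|---|
| without **C** | 22 | ExpTime | ExpTime |
| with **C**, without **M** | 11 | ExpTime | NExpTime |
| with **C** and **M** | 6 | NExpTime | NExpTime |

Thus the bound in the main theorem of [6] drops to ExpTime for 33 systems and is optimal for the remaining six. The conjecture holds on constant domains. On varying domains, it holds only when **M** is present too, unless ExpTime = NExpTime.

To see why agglomeration matters, suppose that a seller sees to it that one order is confirmed, and also sees to it that another is rejected. Under **C**, these combine into one fact about *two* objects. An ontology can force exponentially many kinds of object, and such combined facts can be used to compare them pairwise in other worlds. We also allow different modalities to obey different conditions, as the purchase scenario of [6] requires. Following Elgesem [8], that scenario has "does" operators satisfying **C**, **T** and **Q**, and "can" operators satisfying **Q**. By our results, its logic is ExpTime-complete on varying domains and NExpTime-complete on constant domains.

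Our upper bounds build on quasistates [10], whose use for constant domains is suggested in [6], and on Pratt's type elimination [14]. We check one modal step at a time, as do Vardi [17] and Schröder and Pattinson [15]. The lower bounds use tilings, as for products of normal modal logics [12, 10].

Section 2 fixes the definitions and states the classification. Section 3 characterises satisfiability and derives a NExpTime upper bound for all systems. Section 4 presents the ExpTime algorithm, and Section 5 the lower bounds. Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2 Preliminaries

We use the syntax and semantics of [6].

### 2.1 Syntax

Let $A$ range over concept names, $r$ over role names, $a,b$ over individual names, and $i$ over the *agents* $1,\dots,n$, where $n\ge1$. *Concepts* and *formulas*, together called *expressions*, are given by

$$C ::= A \mid \neg C \mid C\sqcap C \mid \exists r.C \mid \Box_i C,$$

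$$\varphi ::= C\sqsubseteq C \mid C(a) \mid r(a,b) \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Box_i\varphi .$$

We use the usual abbreviations $\top,\bot,\sqcup,\forall,\vee,\equiv$. The size $|\varphi|$ is the length of $\varphi$ as a string. *Exponential* means bounded by $2^{p(|\varphi|)}$ for a fixed polynomial $p$.

### 2.2 Semantics

A *varying domain model* consists of a non-empty set $W$ of worlds, functions $\mathcal N_i\colon W\to 2^{2^W}$, and an $\mathcal{ALC}$ interpretation $\mathcal I_w$ with non-empty domain $\Delta_w$ for each $w\in W$. It is a *constant domain model* if all $\Delta_w$ coincide and each individual name has the same value at all worlds.

The non-modal constructs are evaluated at $w$ in $\mathcal I_w$ as usual. The *truth sets* are

$$[\![C]\!]_d=\{v\in W\mid d\in C^{\mathcal I_v}\},\qquad [\![\psi]\!]=\{v\in W\mid v\models\psi\},$$

and the modal clauses are

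$$(\Box_iC)^{\mathcal I_w}=\{d\in\Delta_w\mid [\![C]\!]_d\in\mathcal N_i(w)\},\qquad w\models\Box_i\psi \iff [\![\psi]\!]\in\mathcal N_i(w).$$

**Remark.** A world from which $d$ is absent belongs to neither $[\![C]\!]_d$ nor $[\![\neg C]\!]_d$. The correctness proofs for the tableaux of [6] treat these two sets as complements, which is justified only for objects present at every world. We follow the definitions literally and do not rely on those tableaux. Theorem 3 below includes an independent proof of the NExpTime bound.

### 2.3 Frame Conditions and Formula Satisfiability

We consider the following conditions on a family $\mathcal N=\mathcal N_i(w)$, for all $\alpha,\beta\subseteq W$.

- **M**: if $\alpha\in\mathcal N$ and $\alpha\subseteq\beta$, then $\beta\in\mathcal N$.
- **C**: if $\alpha,\beta\in\mathcal N$, then $\alpha\cap\beta\in\mathcal N$.
- **N**: $W\in\mathcal N$.
- **T**: if $\alpha\in\mathcal N$, then $w\in\alpha$.
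- **D**: if $\alpha\in\mathcal N$, then $W\setminus\alpha\notin\mathcal N$.
- **P**: $\emptyset\notin\mathcal N$.
- **Q**: $W\notin\mathcal N$.

A *system* is a set of these conditions that includes neither $\{\mathbf N,\mathbf Q\}$ nor $\{\mathbf M,\mathbf Q\}$. Up to equivalence, the systems are the 39 members of $\mathsf{Pantheon}$, with **E** the empty set of conditions.

For a tuple $\vec L=(L_1,\dots,L_n)$ of systems, an *$\vec L$-model* is a model in which every $\mathcal N_i(w)$ satisfies $L_i$. The *$\vec L$-satisfiability problem* asks whether a given formula holds at some world of some $\vec L$-model. The logic $L^n_{\mathcal{ALC}}$ of [6] is the case $L_1=\dots=L_n=L$.

**Theorem 1.** *Let $\vec L$ be a tuple of systems.*

1. *On varying domains, $\vec L$-satisfiability is NExpTime-complete if some $L_i$ contains both $\mathbf M$ and $\mathbf C$, and ExpTime-complete otherwise.*
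2. *On constant domains, $\vec L$-satisfiability is NExpTime-complete if some $L_i$ contains $\mathbf C$, and ExpTime-complete otherwise.*

Theorem 1 follows from Theorems 3–6. Since **T** implies **D** and **P**, we assume from now on that $\mathbf D,\mathbf P\notin L_i$ whenever $\mathbf T\in L_i$.

The *trivial family* for agent $i$ is $\{W\}$ if $\mathbf N\in L_i$, and $\emptyset$ otherwise. It satisfies $L_i$ at every world. We write $L_i^-$ for $L_i\setminus\{\mathbf T\}$. The conditions in $L_i^-$ make sense for a family of subsets of any set. The next lemma holds because taking preimages preserves the Boolean operations.

**Lemma 1.** *Let $\pi\colon X\to Y$ be a function. If $\mathcal N\subseteq2^X$ satisfies $L_i^-$, then so does $\pi_*\mathcal N=\{\beta\subseteq Y\mid\pi^{-1}(\beta)\in\mathcal N\}$.*

## 3 Quasistates for Formula Satisfiability

On constant domains, we cannot argue through finite models. Under **C**, the formula $(\top\sqsubseteq\Box A)\wedge\neg\Box(\top\sqsubseteq A)$ has no model with a finite constant domain, because $[\![\top\sqsubseteq A]\!]=\bigcap_d[\![A]\!]_d$. It does hold when $W=\Delta=\mathbb N$, $A^{\mathcal I_w}=\mathbb N\setminus\{w\}$, and the neighbourhoods are the cofinite sets. This is the known failure of the Barcan formula in neighbourhood semantics [1]. We therefore work with finite descriptions of possibly infinite worlds.

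Fix $\vec L$, a formula $\varphi$, and one of the two domain assumptions. Let $\mathsf{ind}$ be the set of individual names in $\varphi$.

**Nodes.** For a set $\Gamma$ of expressions, let $\mathrm{cl}(\Gamma)$ be its closure under immediate subexpressions, except that we pass from $\Box_i\gamma$ to $\gamma$ only if $\mathbf T\in L_i$. Here $C$ and $D$ are the immediate subexpressions of $C\sqsubseteq D$, and $C$ is that of $C(a)$. For sequences $\sigma$ of agents, put

$$\Gamma_\varepsilon=\mathrm{cl}(\{\varphi\}),\qquad \Gamma_{\sigma i}=\mathrm{cl}(\{\gamma\mid\Box_i\gamma\in\Gamma_\sigma\}).$$

A *node* is a sequence $\sigma$ with $\Gamma_\sigma\neq\emptyset$. Its *children* are the nodes of the form $\sigma i$. The nodes form a tree of height and degree at most $|\varphi|$, so their number is exponential.

**Lemma 2.** *For every node $\sigma$, there are at most $|\varphi|$ nodes $\sigma\rho$ such that $\mathbf T\notin L_i$ for all agents $i$ in $\rho$.*

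**Quasistates.** Let $\mathsf{con}_\sigma$ be the set of concepts in $\Gamma_\sigma$. Let $\mathsf{for}_\sigma$ consist of the formulas in $\Gamma_\sigma$ and all $C(a)$ with $C\in\mathsf{con}_\sigma$ and $a\in\mathsf{ind}$. A *$\sigma$-type* is a set $t\subseteq\mathsf{con}_\sigma$ such that, for concepts $\neg C$, $C\sqcap D$ and $\Box_iC$ in $\mathsf{con}_\sigma$:

- $\neg C\in t$ iff $C\notin t$;
- $C\sqcap D\in t$ iff $C,D\in t$;
- if $\Box_iC\in t$ and $\mathbf T\in L_i$, then $C\in t$.

A *formula type* $f\subseteq\mathsf{for}_\sigma$ is defined by the same clauses for $\neg$, $\wedge$ and $\Box_i$. Put $f_a=\{C\mid C(a)\in f\}$. Write $t\to_rt'$ if $C\in t'$ implies $\exists r.C\in t$, for all $\exists r.C\in\mathsf{con}_\sigma$.

A *$\sigma$-quasistate* is a pair $(f,U)$ of a formula type and a set of $\sigma$-types such that:

- **(Q1)** $U\ne\emptyset$, $f_a\in U$ for all $a\in\mathsf{ind}$, and $f_a\to_rf_b$ whenever $r(a,b)\in f$;
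- **(Q2)** an inclusion $C\sqsubseteq D$ from $\mathsf{for}_\sigma$ is in $f$ iff every $t\in U$ containing $C$ contains $D$;
- **(Q3)** if $\exists r.C\in t\in U$, then $t\to_rt'$ for some $t'\in U$ containing $C$.

Every world $w$ of an $\vec L$-model determines a $\sigma$-quasistate $q_\sigma(w)$. It consists of the formulas of $\mathsf{for}_\sigma$ true at $w$, and of the types $\{C\in\mathsf{con}_\sigma\mid d\in C^{\mathcal I_w}\}$ of the objects $d\in\Delta_w$.

**Statements and situations.** Let $\sigma i$ be a child of $\sigma$. A *statement* is the symbol $\mathsf{tt}$, a formula in $\mathsf{for}_{\sigma i}$, or a pair $\langle C,t\rangle$ of a concept $C\in\mathsf{con}_{\sigma i}$ and a $\sigma$-type $t$. We call $t$ the *variable* of $\langle C,t\rangle$. It stands for an object that has type $t$ at the current world. The other statements have no variable.

Let $\mathcal K$ be a set of $\sigma i$-quasistates. A *situation over $\mathcal K$* is a triple $(f',U',h)$, where $(f',U')\in\mathcal K$ and $h$ maps $\sigma$-types to $U'$. On constant domains $h$ is total, while on varying domains it may be partial. In this situation:

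- $\mathsf{tt}$ is true;
- a formula is true iff it belongs to $f'$;
- $\langle C,t\rangle$ is true iff $h(t)$ is defined and contains $C$.

We write $S$ for the set of situations over $\mathcal K$, and $[\gamma]$ for the set of those in which $\gamma$ is true. For a set $\Phi$ of statements, $[\Phi]=\bigcap_{\gamma\in\Phi}[\gamma]$, with $[\emptyset]=S$.

**Support.** Let $f$ be a formula type and $U$ any set of $\sigma$-types. The table defines the sets $\mathsf{Pos}_i(f,U)$ and $\mathsf{Neg}_i(f,U)$ of *positive* and *negative* statements. In it, $\Box_i\psi\in\mathsf{for}_\sigma$, $\Box_iC\in\mathsf{con}_\sigma$, $t\in U$ and $a\in\mathsf{ind}$.

| Statement | Positive if | Negative if |
|---|---|---|
| $\psi$ | $\Box_i\psi\in f$ | $\Box_i\psi\notin f$ and, when $\mathbf T\in L_i$, $\psi\in f$ |
| $\langle C,t\rangle$ | $\Box_iC\in t$ | $\Box_iC\notin t$ and, when $\mathbf T\in L_i$, $C\in t$ |
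| $C(a)$, on constant domains only | $\Box_iC\in f_a$ | $\Box_iC\notin f_a$ and, when $\mathbf T\in L_i$, $C\in f_a$ |
| $\mathsf{tt}$ | $\mathbf N\in L_i$ | never |

The pair $(f,U)$ is *$i$-supported by $\mathcal K$* if some family $\mathcal N\subseteq2^S$ satisfying $L_i^-$ contains $[\gamma]$ for every positive $\gamma$, and contains $[\delta]$ for no negative $\delta$.

Support is preserved when $U$ is replaced by a subset. Say that $\mathcal K'$ *dominates* $\mathcal K$ if for every $(f',U')\in\mathcal K$ there is $(f',U'')\in\mathcal K'$ with $U'\subseteq U''$. In that case, support by $\mathcal K$ implies support by $\mathcal K'$. This follows from Lemma 1, since the map $(f',U',h)\mapsto(f',U'',h)$ preserves the truth value of every statement.

Working from the leaves to the root, let $\mathcal G_\sigma$ be the set of $\sigma$-quasistates that are $i$-supported by $\mathcal G_{\sigma i}$ for every child $\sigma i$. We call its members *good*.

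**Theorem 2.** *A $\sigma$-quasistate is good iff it equals $q_\sigma(w)$ for some world $w$ of an $\vec L$-model obeying the chosen domain assumption. In particular, $\varphi$ is $\vec L$-satisfiable iff $\varphi\in f$ for some $(f,U)\in\mathcal G_\varepsilon$.*

To test support, call a set of positive statements *eligible* if it is non-empty and, when $\mathbf C\notin L_i$, a singleton.

**Lemma 3.** *The pair $(f,U)$ is not $i$-supported by $\mathcal K$ iff one of the following* failures *occurs, with $\Phi,\Psi$ eligible and $\delta$ negative:*

- **(F1)** *$[\Phi]\subseteq[\delta]$ and, when $\mathbf M\notin L_i$, also $[\delta]\subseteq[\Phi]$;*
- **(F2)** *$\mathbf P\in L_i$ and $[\Phi]=\emptyset$;*
- **(F3)** *$\mathbf Q\in L_i$ and $[\Phi]=S$;*
- **(F4)** *$\mathbf D\in L_i$, $[\Phi]\cap[\Psi]=\emptyset$ and, when $\mathbf M\notin L_i$, also $[\Phi]\cup[\Psi]=S$.*

Under **C**, there can be doubly exponentially many eligible sets. However, only exponentially many need to be inspected.

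**Lemma 4.** *Whether $(f,U)$ is $i$-supported by $\mathcal K$ can be decided in time polynomial in $|\mathcal K|$ and exponential in $|\varphi|$. If it is, then it is $i$-supported by a subset of $\mathcal K$ of exponential size.*

This gives certificates of exponential size, even for formulas that have only infinite models.

**Theorem 3.** *For every tuple $\vec L$ of systems, $\vec L$-satisfiability is in NExpTime, both on varying and on constant domains.*

## 4 Reasoning in Deterministic Exponential Time

The set $\mathcal G_\sigma$ may be doubly exponential. A *basis* for $\sigma$ is a subset $\mathcal K_\sigma\subseteq\mathcal G_\sigma$ that dominates $\mathcal G_\sigma$. A basis for $\sigma i$ supports exactly the pairs that $\mathcal G_{\sigma i}$ supports, and we simply call these pairs *$i$-supported*. We compute small bases from the leaves upwards. The description logic part is handled by type elimination.

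**Lemma 5.** *Given a formula type $f$ and a set $\Theta$ of $\sigma$-types, one can decide in exponential time whether $(f,U)$ is a quasistate for some $U\subseteq\Theta$. If so, there is a largest such $U$, computable in exponential time.*

For the modal part, we replace a condition on sets of types by a short list of conditions on single types. Let $\sigma i$ be a child of $\sigma$. An *$i$-cover for $f$* is a list of sets of $\sigma$-types such that:

- **(C1)** if $(f,U)$ is good, then $U$ is included in some member of the list;
- **(C2)** if $U\neq\emptyset$ is included in some member of the list, then $(f,U)$ is $i$-supported.

In the next two lemmas a basis $\mathcal K_{\sigma i}$ is given. The computations take time polynomial in $|\mathcal K_{\sigma i}|$ and exponential in $|\varphi|$.

Without agglomeration, a failure involves at most two statements. Polynomially many sample types then suffice to detect all failures that involve two different variables.

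**Lemma 6.** *If $\mathbf C\notin L_i$, then under either domain assumption one can compute an $i$-cover for $f$ of exponential length.*

With agglomeration, a failure can involve many variables. On varying domains, however, each object can be removed from a situation independently of the others. Without **M**, it follows that several variables can cause a new failure only by making an intersection empty. A single quasistate can witness that this does not happen.

**Lemma 7.** *If $\mathbf C\in L_i$ and $\mathbf M\notin L_i$, then on varying domains one can compute an $i$-cover for $f$ of length at most $|\mathcal K_{\sigma i}|+1$. If also $\mathbf T\in L_i$, one can compute an $i$-cover of length $1$.*

**Algorithm 1.** Process the nodes $\sigma$ from the leaves to the root, starting each time with $\mathcal K_\sigma=\emptyset$. For every formula type $f\subseteq\mathsf{for}_\sigma$:

1. Compute an $i$-cover for $f$ for each child $\sigma i$.
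2. For each way of choosing one member from each of these covers, let $\Theta$ be the intersection of the chosen sets. At a leaf, let $\Theta$ be the set of all $\sigma$-types.
3. For each such $\Theta$, add to $\mathcal K_\sigma$ the largest quasistate $(f,U)$ with $U\subseteq\Theta$, if there is one.

Accept iff $\varphi\in f$ for some $(f,U)\in\mathcal K_\varepsilon$.

The sizes of the children's bases are multiplied only for agents without **T**. By Lemma 2, the resulting products remain exponential.

**Theorem 4.** *$\vec L$-satisfiability is ExpTime-complete on constant domains if no $L_i$ contains $\mathbf C$. It is ExpTime-complete on varying domains if no $L_i$ contains both $\mathbf M$ and $\mathbf C$.*

## 5 Lower Bounds with Agglomeration

We reduce from the following NExpTime-complete problem [9, 10]. The input is a finite set $\Lambda$ of tiles, relations $H,V\subseteq\Lambda^2$, a tile $\lambda_0$, and a number $m\ge1$ in unary. The question is whether there is a *tiling*: a map $\{0,\dots,2^m-1\}^2\to\Lambda$ that puts $\lambda_0$ at the origin, with horizontally adjacent tiles in $H$ and vertically adjacent tiles in $V$.

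Let $\ell=2m$, and identify positions with strings in $\{0,1\}^\ell$. The *data names* are the concept names $P_k^0,P_k^1$ for $1\le k\le\ell$, and $B_\lambda$ for $\lambda\in\Lambda$. We write $\mathcal D$ for the set of data names.

A standard $\mathcal{ALC}$ formula $\mathsf{grid}$, given in Appendix C, assigns to each object a position and a tile. It also provides each object with matching right and upper neighbours inside the grid. Call a model of $\mathsf{grid}$ *functional* if objects with the same position have the same tile. A tiling exists iff $\mathsf{grid}$ has a functional model. We enforce functionality with a single modality, written $\Box$.

**With monotonicity.** Fresh names $R_k$ let a world store one position. The concept $K$ selects the objects at that position, and $\chi$ requires them to agree on their tile:

$$K=\mathop{\sqcap}_{k\le\ell}\big((P^1_k\sqcap R_k)\sqcup(P^0_k\sqcap\neg R_k)\big),$$

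$$\begin{aligned}\chi={}&\bigwedge_{k\le\ell}\Big((P_k^0\sqcap P_k^1\sqsubseteq\bot)\wedge\big((\top\sqsubseteq R_k)\vee(R_k\sqsubseteq\bot)\big)\Big)\\ &\wedge\bigwedge_{\lambda\ne\mu}\big((K\sqcap B_\lambda\sqsubseteq\bot)\vee(K\sqcap B_\mu\sqsubseteq\bot)\big).\end{aligned}$$

The first reduction produces

$$\varphi_1=\mathsf{grid}\wedge\Box\chi\wedge(\top\sqsubseteq\neg\Box\neg K)\wedge\bigwedge_{A\in\mathcal D}(A\sqsubseteq\Box A).$$

**Theorem 5.** *If some $L_i$ contains both $\mathbf M$ and $\mathbf C$, then $\vec L$-satisfiability is NExpTime-hard on varying and on constant domains. This holds already for formulas of modal depth one without individual names.*

**Without monotonicity.** From $\alpha\in\mathcal N(w)$ and $\beta\notin\mathcal N(w)$, we can now infer only $\alpha\ne\beta$. We arrange that $\beta\subseteq\alpha$ in every constant domain model, so that some world lies in $\alpha\setminus\beta$. Iterating this step simulates a binary tree in the style of Ladner [11], along whose branches any two objects with the same position can be carried.

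For $1\le j\le\ell$ and $b\in\{0,1\}$, take fresh names $Z_j^b$, and put

$$\mathsf{full}_j^b=(\top\sqsubseteq Z_j^b),\qquad\mathsf{none}_j=(Z_j^0\sqcup Z_j^1\sqsubseteq\bot).$$

Define

$$\psi_\ell=\bigvee_{\lambda\in\Lambda}\Big(\neg(B_\lambda\sqsubseteq\bot)\wedge\bigwedge_{\mu\ne\lambda}(B_\mu\sqsubseteq\bot)\Big),$$

$$\begin{aligned}\psi_{j-1}={}&\Box(\mathsf{full}_j^0\vee\mathsf{full}_j^1\vee\psi_j)\\ &\wedge\bigwedge_{b\in\{0,1\}}\Big(\neg\Box\,\mathsf{full}_j^b\wedge\Box(\mathsf{full}_j^b\vee\mathsf{none}_j)\wedge\bigwedge_{A\in\mathcal D}\big(P_j^b\sqcap A\sqsubseteq\Box(Z_j^b\sqcup A)\big)\Big).\end{aligned}$$

The second reduction produces $\varphi_2=\mathsf{grid}\wedge\psi_0$. This formula has polynomial length, since $\psi_j$ occurs only once in $\psi_{j-1}$.

**Theorem 6.** *If some $L_i$ contains $\mathbf C$ but not $\mathbf M$, then $\vec L$-satisfiability is NExpTime-hard on constant domains, already for formulas without individual names.*

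## 6 Discussion

We have determined the complexity of formula satisfiability for all systems in $\mathsf{Pantheon}$ and their combinations. Only **M**, **C** and the domain assumption affect the answer. The two domain assumptions give different completeness classes for the eleven systems with **C** but not **M**.

In recent related work, Dalmonte, Mazzullo and Peñaloza [7] prove ExpTime-completeness for a description logic whose neighbourhoods are sets of *objects*, attached to objects. That is a different formalism from the one studied here, where neighbourhoods are sets of worlds and all objects of a world share them.

Our results concern satisfiability at a world, with roles that may change from world to world. They do not cover axioms required to hold at all worlds, or interaction axioms between modalities. Lemma 2 counts occurrences in a string. Hence, for agents with **C** but neither **M** nor **T**, we do not claim the ExpTime bound for formulas represented with shared subformulas. Finally, Theorem 2 uses the fact that $\mathcal{ALC}$ allows objects to be duplicated, and nominals would require a further argument.

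## A Proofs for Section 3

### Proof of Lemma 2

The *reduct* of a sequence of agents is obtained by deleting all $i$ with $\mathbf T\in L_i$. The *trace* of an occurrence of an expression in $\varphi$ is the reduct of the sequence of indices of the boxes enclosing it, outermost first.

Every member of $\Gamma_\sigma$ has an occurrence whose trace is the reduct of $\sigma$. Indeed, the steps of $\mathrm{cl}$ leave the trace unchanged, and the step from $\Box_i\gamma\in\Gamma_\sigma$ to $\gamma\in\Gamma_{\sigma i}$ appends $i$ to it exactly when $\mathbf T\notin L_i$. The nodes $\sigma\rho$ in the lemma have pairwise different reducts, and there are at most $|\varphi|$ occurrences. ∎

### Proof of Theorem 2

Both directions are by induction from the leaves of the tree of nodes.

$(\Leftarrow)$ Let $q_\sigma(w)=(f,U)$, and let $\sigma i$ be a child of $\sigma$. For each $\sigma$-type $t$ choose $d_t\in\Delta_w$, so that $d_t$ has type $t$ whenever $t\in U$. For $v\in W$, let $\pi(v)$ consist of $q_{\sigma i}(v)$ and the map that sends $t$ to the $\sigma i$-type of $d_t$ at $v$. This map is undefined at $t$ if $d_t\notin\Delta_v$.

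By the induction hypothesis, $\pi(v)$ is a situation over $\mathcal G_{\sigma i}$. We have

$$\pi^{-1}([\mathsf{tt}])=W,\qquad\pi^{-1}([\psi])=[\![\psi]\!],\qquad\pi^{-1}([\langle C,t\rangle])=[\![C]\!]_{d_t}.$$

On constant domains, we also have $[\![C(a)]\!]=[\![C]\!]_{a^{\mathcal I_w}}$. Hence $\pi_*\mathcal N_i(w)$ contains $[\gamma]$ for every positive $\gamma$, and $[\delta]$ for no negative $\delta$. It satisfies $L_i^-$ by Lemma 1. So $(f,U)$ is good.

For later use, we note a consequence of the definition of negative statements:

$$\text{if }\mathbf T\in L_i,\text{ then every negative statement is true in }\pi(w).\tag{1}$$

$(\Rightarrow)$ Fix a countably infinite set $\Omega$ of objects.

- On varying domains, we use models whose domains are subsets of $\Omega$, and put $\Omega^\circ=\Omega$.
- On constant domains, we use models with domain $\Omega$ and one fixed interpretation $a\mapsto a^*$ of the individual names, injective on $\mathsf{ind}$. We put $\Omega^\circ=\Omega\setminus\{a^*\mid a\in\mathsf{ind}\}$.

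Let $F_j$ consist of the first $j$ elements in a fixed enumeration of $\Omega^\circ$. We prove a stronger assertion, which prescribes the types of finitely many objects.

**Claim.** *Let $(f,U)\in\mathcal G_\sigma$, let $F\subseteq\Omega^\circ$ be finite, and let $g$ be a map from $F$ to $U$, which may be partial on varying domains. There is an $\vec L$-model with a world $w$ such that $q_\sigma(w)=(f,U)$ and the following holds for all $d\in F$. If $g(d)$ is defined, then $d$ has type $g(d)$ at $w$. Otherwise, $d\notin\Delta_w$.*

*The interpretation at $w$.* Let $\Delta_w$ be $\Omega$ without the elements of $F$ on which $g$ is undefined. On constant domains, put $a^{\mathcal I_w}=a^*$. On varying domains, interpret the individual names outside $F$, injectively on $\mathsf{ind}$. Call the values of the names in $\mathsf{ind}$ *named* objects.

Choose $\tau\colon\Delta_w\to U$ that extends $g$, sends $a^{\mathcal I_w}$ to $f_a$ for $a\in\mathsf{ind}$, and maps the unnamed objects onto $U$. Put $A^{\mathcal I_w}=\{d\mid A\in\tau(d)\}$. Let $r^{\mathcal I_w}$ contain all $(d,e)$ with $\tau(d)\to_r\tau(e)$, except the pairs $(a^{\mathcal I_w},b^{\mathcal I_w})$ with $r(a,b)\in\mathsf{for}_\sigma\setminus f$.

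*The other worlds.* For each child $\sigma i$, let $S_i$ be the set of situations over $\mathcal G_{\sigma i}$, and let $\mathcal A_i\subseteq2^{S_i}$ be a family witnessing that $(f,U)$ is $i$-supported.

For each $j\ge1$ and $s=(f',U',h)\in S_i$, apply the induction hypothesis to $(f',U')$, the set $F_j$, and the map $d\mapsto h(\tau(d))$. This map is undefined where $\tau(d)$ or $h(\tau(d))$ is undefined. We obtain a model, called a *component*, with a distinguished world that we denote by $\pi_{i,j}(s)$.

Let $W$ be the disjoint union of $\{w\}$ and the sets of worlds of all components. Objects are not renamed. For a world $u$ of a component with set of worlds $W'$, and for each agent, declare $\alpha\subseteq W$ a neighbourhood of $u$ iff $\alpha\cap W'$ was one in the component.

This preserves **T**, and it preserves the other conditions by Lemma 1, applied to the inclusion of $W'$ in $W$. By induction on expressions, each truth set meets $W'$ in the corresponding truth set of the component. Thus all expressions keep their values at the worlds of the components, whatever neighbourhoods we give to $w$.

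*The neighbourhoods of $w$.* If $\sigma i$ is not a node, let $\mathcal N_i(w)$ be the trivial family. Otherwise, put $\alpha\in\mathcal N_i(w)$ iff

- $\pi_{i,j}^{-1}(\alpha)\in\mathcal A_i$ for all but finitely many $j$, and
- $w\in\alpha$, in case $\mathbf T\in L_i$.

By Lemma 1, each family $(\pi_{i,j})_*\mathcal A_i$ satisfies $L_i^-$. So does the family of sets that lie in all but finitely many of them. For **C** and **D**, this uses that two cofinite sets of indices have a cofinite intersection. The second requirement gives **T** and preserves the other conditions. We have therefore built an $\vec L$-model.

*Verification.* For $\psi\in\mathsf{for}_{\sigma i}$, $C\in\mathsf{con}_{\sigma i}$ and $d\in\Delta_w\cap F_j$, the choice of the components gives

$$\pi_{i,j}^{-1}([\![\psi]\!])=[\psi],\qquad\pi_{i,j}^{-1}([\![C]\!]_d)=[\langle C,\tau(d)\rangle].\tag{2}$$

We show by structural induction that $d\in C^{\mathcal I_w}$ iff $C\in\tau(d)$, for $C\in\mathsf{con}_\sigma$ and $d\in\Delta_w$. Concept names and Boolean connectives are immediate. If $\exists r.C\in\tau(d)$, then (Q3) supplies a type $t'$, and any unnamed object of type $t'$ is an $r$-successor of $d$ in $C^{\mathcal I_w}$. The converse follows from the definition of $\to_r$.

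Now consider $\Box_iC$. If $d\in\Omega^\circ$, let $\gamma=\langle C,\tau(d)\rangle$. Otherwise, domains are constant and $d=a^*$ for some $a\in\mathsf{ind}$, and we let $\gamma=C(a)$. In both cases, (2) gives $\pi_{i,j}^{-1}([\![C]\!]_d)=[\gamma]$ for all large $j$.

- Suppose $\Box_iC\in\tau(d)$. Then $\gamma$ is positive, so $[\gamma]\in\mathcal A_i$. If $\mathbf T\in L_i$, then also $C\in\tau(d)$, so $w\in[\![C]\!]_d$ by induction. Hence $[\![C]\!]_d\in\mathcal N_i(w)$.
- Suppose $\Box_iC\notin\tau(d)$. If $\gamma$ is negative, then $[\gamma]\notin\mathcal A_i$. If it is not, then $\mathbf T\in L_i$ and $C\notin\tau(d)$, so $w\notin[\![C]\!]_d$ by induction. Either way, $[\![C]\!]_d\notin\mathcal N_i(w)$.

Finally, $w\models\psi$ iff $\psi\in f$, for $\psi\in\mathsf{for}_\sigma$. For inclusions, use (Q2) and the surjectivity of $\tau$. For $C(a)$, use $\tau(a^{\mathcal I_w})=f_a$. For $r(a,b)$, use (Q1), the definition of $r^{\mathcal I_w}$, and the fact that the names in $\mathsf{ind}$ have distinct values. Boolean connectives are immediate, and $\Box_i\psi$ is treated like $\Box_iC$, with $\gamma=\psi$. This proves the Claim and the theorem. ∎

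### Proof of Lemma 3

Let $\mathcal N_0$ consist of the sets $[\Phi]$ with $\Phi$ eligible, together with their supersets if $\mathbf M\in L_i$. This is the least family that contains $[\gamma]$ for all positive $\gamma$ and satisfies $L_i\cap\{\mathbf M,\mathbf C,\mathbf N\}$. Condition **N** is accounted for by $\mathsf{tt}$.

The remaining requirements are the omission of $[\delta]$ for negative $\delta$, and the conditions in $L_i\cap\{\mathbf P,\mathbf Q,\mathbf D\}$. They all pass to subfamilies, so $(f,U)$ is $i$-supported iff $\mathcal N_0$ meets them. Their violations by $\mathcal N_0$ are exactly (F1)–(F4). For (F3), recall that $\mathbf Q\in L_i$ implies $\mathbf M\notin L_i$. ∎

### Proof of Lemma 4

A *query* asks whether some situation over $\mathcal K$ makes certain given statements true and certain others false. To answer it, we try each $(f',U')\in\mathcal K$, check the statements without a variable, and look for a suitable value of $h$ at each variable separately. This takes polynomial time in the sizes of the query and of $\mathcal K$. For given $\Phi,\Psi,\delta$, each of (F1)–(F4) can be tested with exponentially many queries.

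We show that exponentially many candidates $\Phi,\Psi$ suffice, and that they can be found with exponentially many queries. Write $\Pi=\mathsf{Pos}_i(f,U)$. If $\mathbf C\notin L_i$, there are only $|\Pi|$ eligible sets. Suppose that $\mathbf C\in L_i$. Empty candidates are discarded in what follows.

- For (F2), take $\Phi=\Pi$. For (F3), take the singletons.
- For (F1) with $\mathbf M\in L_i$, take $\Phi=\Pi$.
- For (F1) with $\mathbf M\notin L_i$, take $\Phi=\{\gamma\in\Pi\mid[\delta]\subseteq[\gamma]\}$. This set includes every witness of (F1) for $\delta$, and is itself a witness if there is any.
- For (F4) with $\mathbf M\in L_i$, take $\Phi=\Psi=\Pi$.

It remains to treat (F4) with $\mathbf M\notin L_i$. For $\Psi\subseteq\Pi$, let

$$\Psi^\perp=\{\gamma\in\Pi\mid[\gamma]\cup[\gamma']=S\text{ for all }\gamma'\in\Psi\}.$$

By distributivity, $[\Phi]\cup[\Psi]=S$ iff $\Phi\subseteq\Psi^\perp$. Hence, if $(\Phi,\Psi)$ witnesses (F4), then so does the componentwise larger pair $(\Psi^\perp,\Psi^{\perp\perp})$.

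Form $\Psi_0\subseteq\Psi$ as follows. Keep all statements without a variable. For each concept $C$, keep two statements of the form $\langle C,t\rangle$, or all of them if there are fewer than two. We claim that $\Psi_0^\perp=\Psi^\perp$.

The inclusion $\supseteq$ is clear. For the converse, let $\gamma\in\Psi_0^\perp$ and $\langle C,t\rangle\in\Psi\setminus\Psi_0$, and suppose that some situation falsifies both. There is $\langle C,t'\rangle\in\Psi_0$ such that $t'$ is not the variable of $\gamma$. Reset $h(t')$ to $h(t)$, making it undefined if $h(t)$ is undefined. The new situation falsifies both $\gamma$ and $\langle C,t'\rangle$, contradicting $\gamma\in\Psi_0^\perp$.

So it suffices to test the pairs $(\Psi_0^\perp,\Psi_0^{\perp\perp})$ for $\Psi_0\subseteq\Pi$ with $|\Psi_0|\le1+|\mathsf{for}_{\sigma i}|+2|\mathsf{con}_{\sigma i}|$. There are exponentially many of these. This proves the first assertion.

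The resulting deterministic procedure accesses $\mathcal K$ only through exponentially many queries. For each query answered positively, select one member of $\mathcal K$ that witnesses the answer. On the selected subset, the procedure receives the same answers and returns the same result. This proves the second assertion. ∎

### Proof of Theorem 3

A *certificate* assigns to each node $\sigma$ a set $\mathcal K_\sigma$ of $\sigma$-quasistates such that:

- every member of $\mathcal K_\sigma$ is $i$-supported by $\mathcal K_{\sigma i}$, for every child $\sigma i$;
- $\varphi\in f$ for some $(f,U)\in\mathcal K_\varepsilon$.

Given a certificate, induction from the leaves shows that $\mathcal K_\sigma\subseteq\mathcal G_\sigma$. Hence $\varphi$ is satisfiable by Theorem 2.

Conversely, suppose that $\varphi$ is satisfiable. Let $\mathcal K_\varepsilon$ consist of one good quasistate $(f,U)$ with $\varphi\in f$. Given $\mathcal K_\sigma\subseteq\mathcal G_\sigma$, let $\mathcal K_{\sigma i}$ be the union of the subsets of $\mathcal G_{\sigma i}$ that Lemma 4 provides for the members of $\mathcal K_\sigma$. If $E\ge1$ is the exponential bound of that lemma, then $|\mathcal K_\sigma|\le E^{|\varphi|}$ for all $\sigma$.

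The number of nodes and the size of each quasistate are exponential. The certificate can therefore be guessed and, by Lemma 4, checked in exponential time. ∎

## B Proofs for Section 4

### Proof of Lemma 5

Delete from $\Theta$ the types that violate an inclusion in $f$. Then repeatedly delete types that violate (Q3) relative to the current set. Let $U^*$ be the result.

If $(f,U)$ is a quasistate with $U\subseteq\Theta$, no member of $U$ is ever deleted, so $U\subseteq U^*$. The remaining requirements are (Q1) and the existence of counterexamples to the inclusions outside $f$. Both pass from $U$ to $U^*$. So it suffices to test whether $(f,U^*)$ is a quasistate. ∎

In the next two proofs, situations are taken over the basis $\mathcal K_{\sigma i}$, and support is tested by Lemma 4. Since $\vec L$-models exist, Theorem 2 gives $\mathcal K_{\sigma i}\neq\emptyset$, and hence $S\neq\emptyset$.

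### Proof of Lemma 6

The *profile* of a set $U$ of $\sigma$-types is a pair of sets of concepts. The first consists of the $C$ such that $\langle C,t\rangle\in\mathsf{Pos}_i(f,U)$ for some $t$. The second is defined in the same way from $\mathsf{Neg}_i(f,U)$.

For each set $U_0$ of at most $2|\varphi|$ types, let $\Theta(U_0)$ consist of the types $t$ such that $U_0\cup\{t\}$ has the same profile as $U_0$ and $(f,U_0\cup\{t\})$ is $i$-supported. There are exponentially many sets $\Theta(U_0)$. We show that they form an $i$-cover.

(C1) Let $(f,U)$ be good. Choose one type from $U$ for each entry of its profile. The resulting $U_0\subseteq U$ has at most $2|\varphi|$ members and the same profile as $U$. As support passes to subsets, $U\subseteq\Theta(U_0)$.

(C2) Let $\emptyset\ne U\subseteq\Theta(U_0)$, and suppose that $(f,U)$ has a failure. Since $\mathbf C\notin L_i$, it involves at most two statements. If these have at most one variable between them, the same failure occurs for $(f,U_0\cup\{t\})$ for some $t\in U$. This is impossible.

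Otherwise, the failure is of kind (F1) or (F4), and involves $\langle C,t\rangle$ and $\langle D,t'\rangle$ with $t\ne t'$. It says that certain pairs of truth values for these two statements occur in no situation. By the condition on profiles, there is $t_0\in U_0$ such that $\langle C,t_0\rangle$ has the same sign, positive or negative, as $\langle C,t\rangle$.

Any pair of values taken by $\langle C,t_0\rangle$ and $\langle D,t'\rangle$ in some situation is also taken by $\langle C,t\rangle$ and $\langle D,t'\rangle$ in some situation. To see this, reset $h(t)$ to $h(t_0)$, which leaves $h(t')$ unchanged. So $\langle C,t_0\rangle$ and $\langle D,t'\rangle$ give a failure for $(f,U_0\cup\{t'\})$. This contradicts $t'\in\Theta(U_0)$. ∎

### Proof of Lemma 7

Call $(f,U)$ *critical* if one of the following holds:

- $[\delta]=\emptyset$ for some negative $\delta$;
- $\mathbf P\in L_i$;
- $\mathbf D\in L_i$ and $[\gamma]=S$ for some positive $\gamma$.

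For $U\neq\emptyset$, the pair $(f,U)$ is critical iff $(f,\{t\})$ is critical for some $t\in U$.

**Claim.** *Suppose that $U\ne\emptyset$ and that $(f,\{t\})$ is $i$-supported for every $t\in U$. Then $(f,U)$ has a failure iff it is critical and $[\mathsf{Pos}_i(f,U)]=\emptyset$.*

*Proof of Claim.* Write $\Pi=\mathsf{Pos}_i(f,U)$. Suppose that $(f,U)$ is critical and $[\Pi]=\emptyset$. As $S\ne\emptyset$, the set $\Pi$ is non-empty and hence eligible. The three cases of criticality then give (F1), (F2) and (F4), respectively.

Conversely, take a failure of $(f,U)$. It involves at least two variables, since otherwise it would be a failure of some $(f,\{t\})$. It suffices to show that $(f,U)$ is critical and that some eligible set has an empty truth set.

- (F1) Here $[\Phi]=[\delta]$. Some $\gamma\in\Phi$ has a variable $t$ that does not occur in $\delta$. If $\delta$ were true in some situation, making $h(t)$ undefined would keep $\delta$ true and make $\gamma$ false. This would contradict $[\delta]\subseteq[\Phi]$. Hence $[\Phi]=[\delta]=\emptyset$, and $(f,U)$ is critical.
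- (F2) Here $\mathbf P\in L_i$ and $[\Phi]=\emptyset$, as required.
- (F3) Any single member of $\Phi$ would already give a failure, so this case cannot arise.
- (F4) Here $[\Psi]=S\setminus[\Phi]$. By symmetry, assume that a variable occurs in $\Phi$. Every situation whose map $h$ is nowhere defined lies outside $[\Phi]$, and so in $[\Psi]$. Hence no variable occurs in $\Psi$. Membership in $[\Psi]$ is then independent of $h$, which gives $[\Psi]=S$. Thus $[\Phi]=\emptyset$, and $(f,U)$ is critical.

This proves the Claim.

Let $\Theta$ be the set of types $t$ such that $(f,\{t\})$ is $i$-supported. Let $\Theta_0$ consist of the $t\in\Theta$ such that $(f,\{t\})$ is not critical. For $q=(f',U')\in\mathcal K_{\sigma i}$, let $\Theta_q$ consist of the $t\in\Theta$ such that $[\mathsf{Pos}_i(f,\{t\})]$ contains a situation of the form $(f',U',h)$. These sets are computed by support tests and queries, as in Lemma 4. We show that $\Theta_0$ and the sets $\Theta_q$ form an $i$-cover.

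(C1) If $(f,U)$ is good, then $U\subseteq\Theta$. If it is not critical, then $U\subseteq\Theta_0$. If it is critical, the Claim gives a situation $(f',U',h)\in[\mathsf{Pos}_i(f,U)]$. Then $U\subseteq\Theta_q$ for $q=(f',U')$.

(C2) Let $U\neq\emptyset$. If $U\subseteq\Theta_0$, then $(f,U)$ is not critical, so it is $i$-supported by the Claim. Suppose that $U\subseteq\Theta_q$ with $q=(f',U')$. For each $t\in U$, choose $(f',U',h_t)\in[\mathsf{Pos}_i(f,\{t\})]$, and let $h$ agree with $h_t$ at $t$. Then $(f',U',h)\in[\mathsf{Pos}_i(f,U)]$, and the Claim again shows that $(f,U)$ is $i$-supported.

Finally, let $\mathbf T\in L_i$, so that $\mathbf D,\mathbf P\notin L_i$ by our convention. By Theorem 2 and (1), each negative statement of a good quasistate is true in some situation over $\mathcal G_{\sigma i}$. By domination, it is also true in some situation over $\mathcal K_{\sigma i}$. So no good quasistate is critical, and $\Theta_0$ alone is an $i$-cover. ∎

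### Proof of Theorem 4

Under either hypothesis, Lemma 6 or Lemma 7 applies to each agent. We show by induction from the leaves that Algorithm 1 computes a basis for each node.

Every quasistate added to $\mathcal K_\sigma$ is good, by (C2). Conversely, if $(f,U)$ is good, then (C1) gives $U\subseteq\Theta$ for one of the sets $\Theta$ formed in Step 2. Step 3 then adds some $(f,U^*)$ with $U\subseteq U^*$. So $\mathcal K_\sigma$ is a basis, and the algorithm is correct by Theorem 2.

For the running time, let $b_\sigma=|\mathcal K_\sigma|+1$. A node has exponentially many formula types and at most $|\varphi|$ children. Each cover has exponential length, except possibly when $\mathbf T\notin L_i$ and Lemma 7 is used, in which case its length is at most $b_{\sigma i}$. So there is an exponential $E\ge1$, independent of $\sigma$, such that both $b_\sigma$ and the number of applications of Lemma 5 at $\sigma$ are at most

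$$E\cdot\prod_{\sigma i\text{ a child},\ \mathbf T\notin L_i}b_{\sigma i}.$$

Unfolding this bound gives one factor $E$ for each node counted in Lemma 2. Both quantities are therefore at most $E^{|\varphi|}$, which is exponential. As there are exponentially many nodes, the algorithm runs in exponential time.

For hardness, a formula without modalities is $\vec L$-satisfiable iff it has an $\mathcal{ALC}$ model: use one world with the trivial families. Such formulas express concept satisfiability with respect to general TBoxes, which is ExpTime-hard for $\mathcal{ALC}$ [2]. ∎

## C Proofs for Section 5

Bits $1,\dots,m$ of a position encode its first coordinate, least significant bit first. The other bits encode the second coordinate in the same way. For $1\le k\le m+1$, put $X_k=P^1_1\sqcap\dots\sqcap P^1_{k-1}$, with $X_1=\top$. The formula $\mathsf{grid}$ is the conjunction of:

1. $P_k^0\equiv\neg P_k^1$ for $k\le\ell$, $\ \top\sqsubseteq\bigsqcup_\lambda B_\lambda$, and $B_\lambda\sqcap B_\mu\sqsubseteq\bot$ for $\lambda\neq\mu$;
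2. $\neg(B_{\lambda_0}\sqcap P_1^0\sqcap\dots\sqcap P_\ell^0\sqsubseteq\bot)$;
3. $\neg X_{m+1}\sqsubseteq\exists r.\top$, and $B_\lambda\sqsubseteq\forall r.\bigsqcup_{\mu:(\lambda,\mu)\in H}B_\mu$ for $\lambda\in\Lambda$;
4. $X_k\sqcap P_k^b\sqsubseteq\forall r.P_k^{1-b}$ and $\neg X_k\sqcap P_k^b\sqsubseteq\forall r.P_k^b$ for $k\le m$, and $P_k^b\sqsubseteq\forall r.P_k^b$ for $k>m$, where $b\in\{0,1\}$;
5. the analogues of 3 and 4 for the second coordinate, with a second role and with $V$ in place of $H$.

In a model of $\mathsf{grid}$, every position is occupied by some object, by induction from the origin. If the model is functional, each position receives a unique tile, and these tiles form a tiling. Conversely, a tiling yields a functional model $\mathcal J$ with domain $\{0,1\}^\ell$, in which each object is its own position.

In both proofs, $\Box$ and $\mathcal N$ belong to the agent $i$ named in the theorem. In the models that we construct, the other agents receive their trivial families.

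### Proof of Theorem 5

Suppose that a tiling exists. Take $\{0,1\}^\ell$ both as the set $W$ of worlds and as the constant domain. At every world, interpret the data names and roles as in $\mathcal J$. At world $u$, let $R_k$ be the whole domain if the $k$th bit of $u$ is $1$, and empty otherwise. Put $\mathcal N(u)=\{W\}$. This family satisfies every condition except **Q**, and $\mathbf Q\notin L_i$ because $\mathbf M\in L_i$.

We have $K^{\mathcal I_u}=\{u\}$. Hence $\chi$ holds at every world, and $[\![\neg K]\!]_d\ne W$ for every $d$. The data names have the same value at all worlds, so the inclusions $A\sqsubseteq\Box A$ hold too. Thus $\varphi_1$ holds in a constant domain $\vec L$-model, which is in particular a varying domain one.

Conversely, let $w\models\varphi_1$ in any $\vec L$-model, and let $d,e\in\Delta_w$ have the same position. Let $\alpha$ be the intersection of $[\![\chi]\!]$ with the finitely many sets $[\![A]\!]_x$ such that $x\in\{d,e\}$, $A\in\mathcal D$ and $x\in A^{\mathcal I_w}$. By **C**, we have $\alpha\in\mathcal N(w)$. Since $[\![\neg K]\!]_d\notin\mathcal N(w)$, condition **M** yields a world $v\in\alpha\setminus[\![\neg K]\!]_d$.

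At $v$, the objects $d$ and $e$ belong to all the data names they belonged to at $w$. In particular, both are in $\Delta_v$, and so $d\in K^{\mathcal I_v}$. By the first part of $\chi$, they agree at $v$ on all $P_k^b$ and all $R_k$. Hence $e\in K^{\mathcal I_v}$ as well. The second part of $\chi$ now shows that they have the same tile at $w$. So $\mathcal I_w$ is functional, and a tiling exists. ∎

### Proof of Theorem 6

*From a model to a tiling.* Consider a constant domain model in which $\mathcal N$ satisfies **C**.

**Claim.** *Let $w\models\psi_{j-1}$ and $d,e\in(P_j^b)^{\mathcal I_w}$. Then there is a world $v\models\psi_j$ at which $d$ and $e$ belong to all the data names they belong to at $w$.*

*Proof of Claim.* Let $\alpha$ be the intersection of

$$[\![\mathsf{full}_j^0\vee\mathsf{full}_j^1\vee\psi_j]\!],\qquad[\![\mathsf{full}_j^b\vee\mathsf{none}_j]\!],$$

and the sets $[\![Z_j^b\sqcup A]\!]_x$ such that $x\in\{d,e\}$, $A\in\mathcal D$ and $x\in A^{\mathcal I_w}$. By **C**, we have $\alpha\in\mathcal N(w)$.

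Since $d$ and $e$ exist at every world, $[\![\mathsf{full}_j^b]\!]\subseteq\alpha$. As $[\![\mathsf{full}_j^b]\!]\notin\mathcal N(w)$, this inclusion is strict. Take $v\in\alpha$ with $v\not\models\mathsf{full}_j^b$. Then $v\models\mathsf{none}_j$. Hence neither $\mathsf{full}_j^0$ nor $\mathsf{full}_j^1$ holds at $v$, and so $v\models\psi_j$. Moreover, $Z_j^b$ is empty at $v$, so $d$ and $e$ keep their data names. This proves the Claim.

Now let $w\models\varphi_2$, and let $d,e$ have the same position at $w$. Apply the Claim $\ell$ times, following the bits of this position. We reach a world that satisfies $\psi_\ell$ and at which $d$ and $e$ still belong to their tile names. Only one tile name is non-empty there, so their tiles are equal. Thus $\mathcal I_w$ is functional, and a tiling exists.

*From a tiling to a model.* The constant domain is $\{0,1\}^\ell$. The worlds are the binary strings $u$ with $|u|\le\ell$, and three further worlds $z_0$, $z_1$ and $z$. Roles are interpreted everywhere as in $\mathcal J$. Concept names are interpreted as follows.

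- At a string $u$, a data name $A$ contains the $d\in A^{\mathcal J}$ that have $u$ as a prefix. The name $Z_j^b$ is empty if $j=|u|$, and is the whole domain otherwise.
- At $z_b$, the names $Z_1^b,\dots,Z_\ell^b$ are the whole domain, and all other concept names are empty.
- At $z$, all concept names are empty.

For strings $u$ with $|u|<\ell$, put

$$\mathcal N(u)=\{\alpha\subseteq W\mid u\in\alpha,\text{ and }z_b\in\alpha\text{ implies }ub\in\alpha\text{ for }b=0,1\}.$$

For every other world $v$, put $\mathcal N(v)=\{\alpha\subseteq W\mid v\in\alpha\}$. These families satisfy **C**, **N** and **T**, and hence **D** and **P**.

If $\mathbf Q\in L_i$, we remove $W$ from all of them. This replaces **N** by **Q**. It preserves **C**, since an intersection of proper subsets of $W$ is proper. As $\mathbf M\notin L_i$, we obtain an $\vec L$-model in both cases.

First, $z\not\models\psi_j$ for all $j$. For $j=\ell$, this holds because no tile name is non-empty at $z$. If $z\models\psi_{j-1}$, then **T** gives $z\models\mathsf{full}_j^0\vee\mathsf{full}_j^1\vee\psi_j$, and therefore $z\models\psi_j$. The assertion follows by downward induction.

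Next, we show that $u\models\psi_{|u|}$ for every string $u$, again by downward induction. If $|u|=\ell$, then $u$ is the only object that belongs to a data name at world $u$, so $\psi_\ell$ holds there.

Let $|u|=j-1<\ell$. Both $Z_j^0$ and $Z_j^1$ are the whole domain at $u$, so $u$ belongs to each of the truth sets considered below.

- The set $[\![\mathsf{full}_j^0\vee\mathsf{full}_j^1\vee\psi_j]\!]$ contains $u0$ and $u1$ by the induction hypothesis, and it omits $z$. So it is in $\mathcal N(u)$.
- The set $[\![\mathsf{full}_j^b]\!]$ contains $z_b$ but not $ub$. So it is not in $\mathcal N(u)$.
- The set $[\![\mathsf{full}_j^b\vee\mathsf{none}_j]\!]$ contains $ub$ and omits $z_{1-b}$. So it is in $\mathcal N(u)$.
- Let $d\in(P_j^b\sqcap A)^{\mathcal I_u}$ with $A\in\mathcal D$. Then $ub$ is a prefix of $d$, so $d\in A^{\mathcal I_{ub}}$. The set $[\![Z_j^b\sqcup A]\!]_d$ therefore contains $ub$, and it omits $z_{1-b}$. So it is in $\mathcal N(u)$.

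Hence $u\models\psi_{j-1}$. At the empty string, the data names and roles are interpreted as in $\mathcal J$. This world therefore satisfies $\mathsf{grid}\wedge\psi_0=\varphi_2$. ∎
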